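# The Cost of an Unknown Inertia Matrix in Safe Control of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely a controller without a dynamic model can reproduce the control barrier function (CBF) safety filter of a fully actuated Euler-Lagrange (EL) system with unconstrained torque. The controller consists of a barrier guard and an inner filter, and it uses no bound on the inertia, the disturbance or the velocity error. With exact positions, the guard enforces any finite family of smooth position constraints from every interior initial state. The inner filter approximates an ideal quadratic program (QP) that has full information, keeps a prescribed positive margin, and weights its torque correction by $M^{-p}$, where $M$ is the inertia matrix. Assume Lipschitz disturbances and measurement errors, position errors of size at most $\delta$, and the usual CBF initial conditions. While the state remains in a compact set on which the QP is regular, the torque error after a short transient is $O(\delta^{1/3})$ for $p=1$ and $O(\delta^{1/6})$ for every $p$. For joint limits, these bounds hold on an infinite horizon. On a class of two-joint systems both exponents are optimal, the second for every $p\ne1$, whereas knowledge of $M$ gives the exponent $1/3$ for all $p$.

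## I. Introduction

CBFs and barrier Lyapunov functions (BLFs) are standard tools for keeping a system inside a safe set [1], [2]. A CBF-QP makes the smallest change to a nominal input that satisfies a safety inequality, but evaluating this inequality requires the model, the disturbance and the velocity.

Several designs reduce these requirements for EL systems. In [3], a safe velocity is computed from the kinematics and then tracked. Wang and Xu [4, Theorems 1 and 2] combine a proxy CBF with a BLF and prove safety for one constraint under disturbances and velocity errors. They need exact positions, known bounds on the inertia and on the velocity error, a bounded derivative of that error, and two conditions on initialization and feasibility. Their later framework [5] admits model-free tracking laws, with a CBF that still allows for the worst tracking error. The model-free CBF of [6] keeps the output in a tube around a reference by using its derivatives. The funnel controller of [7] does so from positions, with a delay chosen from bounds on the inertia and the forces. These safety theorems do not estimate the distance to the torque of a fully informed CBF-QP.

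Approximations of a CBF-QP have also been studied. The two-time-scale filter of [8] uses the input matrices and an estimate of the state derivative. In [9], a primal-dual flow solves a model-based QP, and the incremental filter of [10] combines measurements with an approximate model.

In this work, the safety theorem of [4] is strengthened, and the cost of not knowing the inertia is quantified. The cost depends on the weight $M^{-p}$ in the QP. The choice $p=0$ measures torque, as in the usual CBF-QP. The choice $p=2$ measures acceleration, as the proxy QP of [4] does. The choice $p=1$ is Gauss's principle of least constraint [11]. There are four contributions.

1. With exact positions, safety holds for any number of constraints, with no known model or error bound and no feasibility condition. This part adapts the classical energy argument for artificial potentials [12]. It uses the passivity identity of EL systems, which [4] does not need.
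2. For $p=1$, a filter with two states per constraint achieves torque error $O(\delta^{1/3})$ without probing or solving a QP.
3. For every $p$, a probing filter achieves $O(\delta^{1/6})$, and $O(\delta^{1/3})$ if $M$ is known.
4. On a class of two-joint systems, no causal controller that keeps the state in the CBF safe set improves the orders in the following table.

| Weight | $M$ known | $M$ unknown |
|---|---|---|
| $p=1$ | $\delta^{1/3}$ | $\delta^{1/3}$ |
| $p\ne1$ | $\delta^{1/3}$ | $\delta^{1/6}$ |

Items 2 and 3 hold after a transient, for Lipschitz signals, CBF initial conditions and a compact set of regular states (Assumptions 2 and 3). To our knowledge, the separation between the two rows is new.

Section II fixes the setting, Section III treats the joint space, and Section IV treats the task space. The lower bounds are proved in Section V, and Section VI concludes.

## II. Preliminaries and Problem Statement

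We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $e_j$ for the coordinate vectors. Vector inequalities and $s^\pm=\max\{\pm s,0\}$ are componentwise. The positive constants $\Lambda$ and $c$ may change from line to line.

### A. Euler-Lagrange Systems

The plant has state $x=(q,\omega)\in\mathbb R^{2n}$ and dynamics
$$\dot q=\omega,\qquad M(q)\dot\omega=\tau+F,\qquad F=\tau_d-C(q,\omega)\omega-G(q).\tag{1}$$
The measurements are $\hat q=q+\eta$ and $\hat\omega=\omega-\xi$. The following properties are assumed throughout, with unknown constants.

**Property 1.** $M$ is symmetric and of class $C^2$, and $\lambda_1I\preceq M\preceq\lambda_2I$ with $\lambda_1>0$.

**Property 2.** $C$ and $G$ are locally Lipschitz, $|C(q,\omega)|\le\zeta_c|\omega|$, and $|G|\le\zeta_g$.

**Property 3.** $\dot M=C+C^\top$, as holds for the Christoffel form of $C$.

Safety needs only the first of the next two assumptions. The setting of [4] has $\delta=0$.

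**Assumption 1.** $\tau_d$ and $\xi$ are measurable and bounded, and $\eta$ is Lipschitz with $|\eta|\le\delta$.

**Assumption 2.** $\tau_d$ and $\xi$ are bounded by $D$ and $D$-Lipschitz, for an unknown constant $D$.

### B. Control Barrier Functions and the Ideal Filter

Let $\mathcal C_q=\{q:h(q)\ge0\}$, where $h\in C^3(\mathbb R^n,\mathbb R^m)$, and let $A=\partial h/\partial q$. Fix a margin $\rho>0$ and gains $\alpha,\gamma>0$. Put $y=h-\rho\mathbf 1$, $k_1=\alpha+\gamma$ and $k_0=\alpha\gamma$. The second-order CBF condition [13] is
$$\ddot y+k_1\dot y+k_0y=A(q)\dot\omega+\psi(x)\ge0,\tag{2}$$
where $\psi_i=\omega^\top\nabla^2h_i\,\omega+k_1A_i\omega+k_0y_i$. It preserves the inequalities
$$y\ge0,\qquad \dot y+\alpha y\ge0.\tag{3}$$

A nominal torque $\tau_0(t,q,\hat\omega)$ is given. It is bounded and Lipschitz on $\mathbb R_{\ge0}\times\mathcal B$ for each bounded set $\mathcal B$. The controller can evaluate $\hat\tau_0=\tau_0(t,\hat q,\hat\omega)$. For $p\in\mathbb R$, the *ideal filter* is
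$$\tau_p^*=\arg\min_\tau\ (\tau-\tau_0)^\top M^{-p}(\tau-\tau_0)\quad\text{s.t.}\quad AM^{-1}(\tau+F)+\psi\ge0.\tag{4}$$
It is always evaluated at the true current state and disturbance.

**Definition 1.** A pair $(B,b)$ is *regular* if $\{a:Ba+b\ge0\}$ is nonempty and the active rows of $B$ are linearly independent at each of its points. A state $x$ is regular if $(A(q),\psi(x))$ is regular.

Regularity of a state does not involve the dynamic model. For $m=1$, it means that $A\ne0$ or $\psi>0$.

The substitution $\tau=\tau_0+M^{p/2}a$ turns (4) into
$$\min|a|^2\ \ \text{s.t.}\ \ Ba+b\ge0,\qquad B=AM^{p/2-1},\quad b=AM^{-1}(\tau_0+F)+\psi.\tag{5}$$
This pair is regular whenever $x$ is. The optimality conditions can be written as
$$a=B^\top s^+,\qquad BB^\top s^++b=s^-,\tag{6}$$
where $s^+$ is the multiplier and $s^-$ is the slack. We call $s$ a *KKT vector*. In particular, $\tau_p^*=\tau_0+M^{p-1}A^\top s^+$.

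Part (ii) of the next lemma is a standard sensitivity property [14].

**Lemma 1.** Let $\mathcal D$ be a compact set of regular pairs, and let $\bar s$ be a KKT vector of $(\bar B,\bar b)\in\mathcal D$. For $s\in\mathbb R^m$, put
$$g=s-\bar s,\qquad \ell=s^+-\bar s^+,\qquad d=g-\ell.$$
Then $|\bar s|\le\Lambda$ and $\ell^\top d\ge0$, and the following hold uniformly on $\mathcal D$.

(i) For every $R$ there is $c_R>0$ such that $|\bar B^\top\ell|^2+\ell^\top d+|d|^2\ge c_R|g|^2$ whenever $|s|\le R$.

(ii) Every pair $(B,b)$ in a fixed neighborhood of $\mathcal D$ is feasible, and its KKT vectors satisfy $|s-\bar s|\le\Lambda(|B-\bar B|+|b-\bar b|)$.

*Proof.* Regularity implies strict feasibility. By compactness, each pair near $\mathcal D$ has a point $a^\circ$ with $|a^\circ|\le\Lambda$ and $Ba^\circ+b\ge c\mathbf 1$. By (6),
$$0=(s^+)^\top(Ba^\circ+b)+a^\top(a-a^\circ)\ge c|s^+|-|a^\circ|^2/4,$$
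so the KKT vectors of these pairs are uniformly bounded. Also $\ell_id_i\ge0$, because $\ell_i$ lies between $0$ and $g_i$.

There is a uniform $c_1>0$ such that $|\bar B^\top u|\ge c_1|u|$ for all $u$ supported on $\mathcal I=\{i:\bar s_i\ge-c_1\}$. Otherwise, a convergent subsequence of counterexamples would give a pair in $\mathcal D$ with dependent active rows. For $i\notin\mathcal I$ we have
$$\ell_id_i=s_i^+\bar s_i^-\ge c_1\ell_i^2/R.$$
Moreover, $c_1|\ell_{\mathcal I}|\le|\bar B^\top\ell|+|\bar B||\ell_{\mathcal I^c}|$. Since $g=\ell+d$, this proves (i).

For (ii), subtracting the two instances of (6) gives $\bar B\bar B^\top\ell+d=u$ with $|u|\le\Lambda(|B-\bar B|+|b-\bar b|)$. Hence
$$|\bar B^\top\ell|^2+\ell^\top d\le|g||u|,\qquad |d|^2\le2|u|^2+\Lambda|\bar B^\top\ell|^2.$$
Part (i) now yields $|g|^2\le\Lambda(|g||u|+|u|^2)$, so $|g|\le\Lambda|u|$. ∎

### C. Problem Statement

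**Problem 1.** Without using $M,C,G$ or any bound on them, on $\tau_d$ or on $\xi$, design a controller that keeps $q$ in $\mathcal C_q$.

**Problem 2.** Determine how small such a controller can make $|\tau-\tau_p^*|$ as $\delta\to0$.

## III. Joint Space Safe Control

### A. Method Overview

An inner filter with time scale $\epsilon>0$ produces a command $\sigma$, and a guard converts $\sigma$ into $\tau$. The guard is responsible for Problem 1 and the inner filter for Problem 2. Accuracy is studied in the following setting.

**Assumption 3.** $K$ is a compact set of regular states, $x(0)$ lies in its interior and satisfies (3), and $\delta\le\epsilon^3$.

Let $T\le\infty$ be the first time at which $x$ reaches $\partial K$. In the accuracy results, the constants and the threshold for "small $\epsilon$" depend only on $h,\tau_0,\alpha,\gamma,\rho,p,K,D,\lambda_1,\lambda_2$ and on the bounds and Lipschitz constants of $M,C,G$ near $K$.

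### B. BLF-based Guard

Let $\operatorname{sat}$ be the projection onto the ball of radius $1/\epsilon$, and let $k\ge0$. On $\{h>0\}$ define
$$U=\sum_i\phi(h_i),\qquad \phi(r)=\big((1/r-2/\rho)^+\big)^2.$$
The guard is
$$\tau=\operatorname{sat}(\sigma)-k\,(|\hat\omega|-1/\epsilon)^+\hat\omega-\nabla U(\hat q).\tag{7}$$

**Theorem 1.** Suppose that Assumption 1 holds and $h(\hat q(0))>0$. Let $\sigma$ be generated by either filter below, with any $\epsilon>0$.

(i) If $\eta=0$, the solution exists on $[0,\infty)$ and $h(q(t))>0$ for all $t$.

(ii) Suppose that $k>0$, that $\mathcal C_q$ is compact, and that each $q\in\mathcal C_q$ admits a vector $X$ with $A_i(q)X>0$ whenever $h_i(q)=0$. Then, also for $\eta\ne0$, the solution exists on $[0,\infty)$, $x$ and $\tau$ are bounded, and $\inf_{t,i}h_i(\hat q(t))>0$.

*Proof.* Constants in this proof may depend on $\epsilon$ and on the signals. One filter produces a piecewise constant command, and the other is globally Lipschitz in its own states. Thus the closed loop has a unique solution, which continues as long as
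$$E=\tfrac12\omega^\top M(q)\omega+U(\hat q)$$
is bounded on finite intervals. Since $\xi$ is bounded, $(|\hat\omega|-1/\epsilon)^+\omega^\top\hat\omega=|\omega|^3+O(1+|\omega|^2)$. Property 3 gives
$$\dot E\le-k|\omega|^3+\Lambda(1+|\omega|^2)+\nabla U(\hat q)^\top\dot\eta.\tag{8}$$
If $\eta=0$, then $\dot E\le\Lambda(1+E)$, which proves (i).

For (ii), a partition of unity gives a smooth vector field $X$ and $r_0>0$ such that $A_iX\ge1$ on $\mathcal C_q\cap\{h_i\le r_0\}$. Put $\Gamma=\sum_i|\phi'(h_i(\hat q))|$. For some constant $L$,
$$\Gamma\ge4U/\rho,\qquad -X^\top\nabla U\ge\Gamma-\Lambda,\qquad |\nabla U^\top\dot\eta|\le L\Gamma.$$
By Properties 1–3, the momentum $\Pi=X(\hat q)^\top M(q)\omega$ satisfies $\dot\Pi\ge\Gamma-\Lambda(1+|\omega|^2)$. For $W=E-(L+1)\Pi$, inequality (8) therefore gives
$$\dot W\le-k|\omega|^3-\Gamma+\Lambda(1+|\omega|^2)\le\Lambda-cE.$$
Since $|W-E|\le E/2+\Lambda$, both $W$ and $E$ are bounded. The conclusions follow. ∎

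**Remark 1.** Part (i) solves [4, Problem 1] from every interior initial position and every initial velocity. The proof needs only $h\in C^2$. With $k=0$, the velocity measurement enters only through the nominal torque. In (ii), the true position stays within $\delta$ of $\mathcal C_q$, so the design should be applied to a set tightened by $\delta$.

The guard does not interfere with an accurate inner filter.

**Lemma 2.** Suppose that Assumptions 1–3 hold and that the loop with $\tau=\sigma$ satisfies $|\sigma-\tau_p^*|\le\Lambda(e^{-ct/\epsilon}+\sqrt\epsilon)$ up to its exit time $T$. For small $\epsilon$, the guarded loop has the same solution on $[0,T)$, and on this interval
$$h\ge\tfrac34\rho\mathbf 1,\qquad h+\dot h/\alpha\ge\tfrac34\rho\mathbf 1.\tag{9}$$

*Proof.* Since $\tau_p^*$ is feasible, each component of the left side of (2) is at least $-\Lambda(e^{-ct/\epsilon}+\sqrt\epsilon)$. Integrating from (3) gives first $\dot y_i+\alpha y_i\ge-\Lambda\sqrt\epsilon$ and then $y_i\ge-\Lambda\sqrt\epsilon$. This implies (9), and $h_i(\hat q)>\rho/2$, so $\nabla U(\hat q)=0$. Both $\sigma$ and $\hat\omega$ are bounded independently of $\epsilon$. Hence (7) reduces to $\tau=\sigma$, and uniqueness completes the proof. ∎

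### C. CBF-based Control with a Proxy Subsystem

Let $p=1$ and $\hat y=y(\hat q)$. The proxy has states $z,\mu\in\mathbb R^m$:
$$\begin{aligned}
\hat s&=(z-\hat y)/\epsilon^2,&\qquad \nu&=\min\{\hat s^+,\mathbf 1/\epsilon\},\\
\dot z&=\mu-k_1\hat y-2\epsilon\hat s+\epsilon\nu,&\qquad \dot\mu&=-k_0\hat y-\hat s+\nu,\\
\sigma&=\hat\tau_0+A(\hat q)^\top\nu.
\end{aligned}\tag{10}$$
On $[0,\epsilon)$ we set $\nu=0$. The proxy starts at time $\epsilon$ from
$$z(\epsilon)=\hat y(\epsilon),\qquad \mu(\epsilon)=\frac{\hat y(\epsilon)-\hat y(0)}{\epsilon}+k_1\hat y(\epsilon).$$

The design draws on proxy-based control [15] and on performance recovery by high-gain observers [16]. Together with the plant, it forms a primal-dual flow for (5), in which the plant performs the multiplication by $M^{-1}$. Lyapunov functions with a cross term were used for such flows in [17].

**Theorem 2.** Under Assumptions 1–3 and for small $\epsilon$, the controller (7), (10) satisfies (9) and
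$$|\tau(t)-\tau_1^*(t)|\le\Lambda(e^{-ct/\epsilon}+\epsilon),\qquad 0\le t<T.\tag{11}$$
Moreover, $\nu_i(t)=0$ whenever the slack of constraint $i$ at $\tau_1^*(t)$ exceeds the right side of (11).

*Proof.* By Lemma 2, we may take $\tau=\sigma$. We also take $\nu=\hat s^+$, which is justified because $\hat s$ will be bounded independently of $\epsilon$. The claims are immediate for $t<\epsilon$.

Let $(B,b)$ be given by (5), so that $B=AM^{-1/2}$. These pairs lie in a compact set of regular pairs. Denote their KKT vector by $\bar s(t)$. For $t\ge\epsilon$, define
$$s=\frac{z-y}{\epsilon^2},\qquad v=s+\frac{\dot y+k_1y-\mu}{\epsilon},\qquad \epsilon\dot a=-a+B^\top s^+,\quad a(\epsilon)=0.$$
Since $\hat y=y+O(\epsilon^3)$ and $\ddot y$ is bounded on $[0,\epsilon]$, we have $s(\epsilon)=O(\epsilon)$ and $v(\epsilon)=O(1)$.

Fix $R\ge1$, to be chosen below, and let $\epsilon\le1/R$ be small. We work on the maximal initial subinterval of $[\epsilon,T)$ on which $|s|,|a|<R$. Until $R$ is chosen, only constants denoted by $c_R$ depend on it.

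*Step 1: error equations.* We have $\hat s=s+O(\epsilon)$ and
$$\tau=\tau_0+A^\top s^++O(\epsilon).\tag{12}$$
Thus $\ddot y+k_1\dot y+k_0y=BB^\top s^++b+O(\epsilon)$. Differentiating $s$ and $v$ and using (10) gives
$$\begin{aligned}
\epsilon\dot s&=-v+s^-+O(\epsilon),\\
\epsilon\dot v&=\epsilon\dot s+\ddot y+k_1\dot y-\dot\mu=-v+BB^\top s^++b+O(\epsilon).
\end{aligned}$$
By (12), $\dot\omega=O(R)$. Therefore $\dot B=O(1)$ and $\dot b=O(R)$, and Lemma 1(ii) shows that $\bar s$ is $\Lambda R$-Lipschitz. The residual $r=v-Ba-b$ obeys $\epsilon\dot r=-r+O(\epsilon R)$. Hence $r=O(\Delta)$, where $\Delta=e^{-t/\epsilon}+\epsilon R$.

Define $g,\ell,d$ as in Lemma 1, and put $w=a-B^\top\bar s^+$. Using (6) and $s^--\bar s^-=-d$, we obtain
$$\epsilon\dot w=-w+B^\top\ell+O(\Delta),\qquad \epsilon\dot g=-Bw-d+O(\Delta).\tag{13}$$

*Step 2: Lyapunov function.* Let
$$S=\tfrac12|s^+|^2-\tfrac12|\bar s^+|^2-(\bar s^+)^\top g.$$
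The function $\frac12|s^+|^2$ is convex with a $1$-Lipschitz gradient, so $0\le S\le\frac12|g|^2$. Almost everywhere,
$$\dot S=\ell^\top\dot g+\ell^\top\dot{\bar s}-g^\top\tfrac{d}{dt}\bar s^+=\ell^\top\dot g+O(R|g|).$$
Choose a constant $\beta\ge\max\{1,\sup_K|B|\}$ and set
$$V=3\beta^4\big(\tfrac12|w|^2+S\big)+\beta^2\big(\tfrac12|g|^2-S\big)+\tfrac12|g|^2-g^\top Bw.$$
Then $\frac12(|w|^2+|g|^2)\le V\le\Lambda(|w|^2+|g|^2)$. By (13), $\epsilon\dot V=Q+O(\Delta\sqrt V)$, where
$$\begin{aligned}
Q={}&(3\beta^4w-B^\top g)^\top(-w+B^\top\ell)-(3\beta^4\ell+\beta^2d+g-Bw)^\top(Bw+d)\\
={}&-3\beta^4|w|^2+|Bw|^2-|B^\top\ell|^2-d^\top BB^\top\ell\\
&-(\beta^2-1)d^\top Bw-(3\beta^4+1)\ell^\top d-(\beta^2+1)|d|^2.
\end{aligned}$$
Young's inequality gives
$$|d^\top BB^\top\ell|\le\tfrac12|B^\top\ell|^2+\tfrac12\beta^2|d|^2,\qquad (\beta^2-1)|d^\top Bw|\le\tfrac12\beta^2|d|^2+\tfrac12\beta^4|w|^2.$$
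Together with Lemma 1(i), these imply
$$Q\le-|w|^2-\tfrac12\big(|B^\top\ell|^2+\ell^\top d+|d|^2\big)\le-2c_RV.$$

*Step 3: choice of $R$.* By comparison, $\sqrt V\le Y$, where
$$\epsilon\dot Y=-c_RY+\Lambda(e^{-t/\epsilon}+\epsilon R),\qquad Y(\epsilon)=\Lambda.\tag{14}$$
It follows that $|s|,|a|\le\Lambda_1(1+\epsilon R/c_R)$, with $\Lambda_1\ge1$ independent of $R$. Take $R=3\Lambda_1$ and $\epsilon\le c_R/R$. Then $|s|,|a|\le2R/3$, so the interval under consideration is all of $[\epsilon,T)$.

With $R$ fixed, (14) gives $|g|\le\Lambda(e^{-ct/\epsilon}+\epsilon)$. By (12), $\tau-\tau_1^*=A^\top\ell+O(\epsilon)$, which proves (11). The last claim follows from $\hat s_i\le\bar s_i+|g|+O(\epsilon)$. ∎

### D. CBF-based Control with Probing

For $p\ne1$, the directions $M^{p-1}A_i^\top$ of the ideal correction depend on $M$. The second filter estimates them with small test torques.

Divide time into cycles indexed by $l\ge0$. Each cycle has $n+1$ slots of length $2\epsilon$. In slot $j=0,\dots,n$ of cycle $l$, apply
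$$\sigma=\bar\tau_l+\sqrt\epsilon\,e_j,\qquad e_0=0,\quad \bar\tau_0=0.\tag{15}$$
If this slot starts at $t_j$, record
$$a_j=\epsilon^{-2}\big(\hat q(t_j)-2\hat q(t_j+\epsilon)+\hat q(t_j+2\epsilon)\big).$$
At the end $t'$ of the cycle, let $N$ be the symmetric part of $\epsilon^{-1/2}[a_1-a_0,\dots,a_n-a_0]$, and put $\tilde\omega=(\hat q(t')-\hat q(t'-\epsilon))/\epsilon$. With the measurements at $t'$, compute
$$\begin{aligned}
\bar\tau_{l+1}=\arg\min_\tau\ &(\tau-\hat\tau_0)^\top N^p(\tau-\hat\tau_0)\\
\text{s.t. }&A(\hat q)\big(a_0+N(\tau-\bar\tau_l)\big)+\psi(\hat q,\tilde\omega)\ge0.
\end{aligned}\tag{16}$$
If $N$ is not positive definite or (16) is infeasible, set $\bar\tau_{l+1}=0$.

**Theorem 3.** Let $p\in\mathbb R$. Under Assumptions 1–3 and for small $\epsilon$, the controller (7), (15), (16) satisfies (9) and
$$|\tau(t)-\tau_p^*(t)|\le\Lambda(e^{-t/\epsilon}+\sqrt\epsilon),\qquad 0\le t<T.\tag{17}$$
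If $M$ is known, omit the test torques and take $N=M(\hat q(t'))^{-1}$. Then (17) holds with $\epsilon$ in place of $\sqrt\epsilon$.

*Proof.* By Lemma 2, we may take $\tau=\sigma$. Lemma 1 gives a constant $R$ with $|\tau_p^*|\le R-1$ on $K$. Suppose that $|\bar\tau_l|\le R$, as is true for $l=0$, and that cycle $l$ ends at $t'<T$.

During this cycle, $x$, $F$ and $M^{-1}$ are $\Lambda$-Lipschitz in time. The second difference of $q$, divided by $\epsilon^2$, is a weighted average of $\dot\omega$ over the slot. The position error changes it by at most $4\delta/\epsilon^2\le4\epsilon$. With true quantities evaluated at $t'$, we therefore have
$$a_j=M^{-1}(\bar\tau_l+\sqrt\epsilon\,e_j+F)+O(\epsilon),\qquad N=M^{-1}+O(\sqrt\epsilon),\qquad \tilde\omega=\omega+O(\epsilon).$$
In particular, $N$ is positive definite. The substitution $\tau=\hat\tau_0+N^{-p/2}a$ puts (16) in the form (5), with data
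$$\begin{aligned}
A(\hat q)N^{1-p/2}&=B+O(\sqrt\epsilon),\\
A(\hat q)\big(a_0+N(\hat\tau_0-\bar\tau_l)\big)+\psi(\hat q,\tilde\omega)&=b+O(\sqrt\epsilon).
\end{aligned}$$
By Lemma 1(ii), problem (16) is feasible and $\bar\tau_{l+1}=\tau_p^*(t')+O(\sqrt\epsilon)$. Thus $|\bar\tau_{l+1}|\le R$ for small $\epsilon$, which closes the induction.

Lemma 1(ii) also shows that $\tau_p^*$ changes by $O(\epsilon)$ within a cycle. This proves (17) after the first cycle. During the first cycle the error is bounded and $t/\epsilon\le2(n+1)$, so (17) holds there as well. If $M$ is known, then $N=M^{-1}+O(\delta)$, and each $O(\sqrt\epsilon)$ above becomes $O(\epsilon)$. ∎

For joint limits, no exit from $K$ occurs.

**Corollary 1.** Let $h$ be affine and $\mathcal C_q$ bounded. Suppose that the active rows of $A$ are independent at every point of $\{y\ge0\}$, as they are for a box with nonempty interior. If Assumptions 1 and 2 hold, $x(0)$ satisfies (3) and $\delta\le\epsilon^3$, then Theorems 2 and 3 hold with $T=\infty$ and
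$$K=\{x:q\in\mathcal C_q,\ q+\omega/\alpha\in\mathcal C_q\}.\tag{18}$$

*Proof.* The left side of (2) equals $k_0\,y\big(q+(k_1\omega+\dot\omega)/k_0\big)$, so every state is regular. The set $K$ is compact, and $h(q+\omega/\alpha)=h+\dot h/\alpha$. Hence (3) places $x(0)$ in the interior of $K$, and (9) keeps $x$ away from $\partial K$. ∎

**Remark 2.** For $\delta>0$, the choice $\epsilon=\delta^{1/3}$ gives the orders announced in Section I. For $\delta=0$, the error after the transient tends to zero with $\epsilon$ for every $p$, however large the fixed bound on the velocity error is.

## IV. Task Space Safe Control

Let $f$ be the forward kinematics, with Jacobian $J$, and let the task space safe set be $\{h_f\ge0\}$. Both $f$ and $h_f$ are known and of class $C^3$.

**Corollary 2.** Theorems 1–3 hold with $h=h_f\circ f$ and $A=(Dh_f\circ f)J$. In particular, under Assumption 1 with $\eta=0$, the inequality $h_f(f(q))>0$ holds for all time if it holds initially. No rank condition on $J$ is needed for this.

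*Proof.* The composition is of class $C^3$, so Section III applies to it. ∎

Accuracy can also persist through kinematic singularities. Consider a planar arm with two unit links and the obstacle constraint $|f|^2\ge1/4$ used in [4]. Then $h=7/4+2\cos q_2$. In the safe set, $A$ vanishes only when the arm is fully stretched, and such a state is regular exactly when $2\omega_2^2<k_0(15/4-\rho)$.

## V. A Two-Joint Example and Lower Bounds

This section shows that the exponents cannot be improved. Take $n=2$, $\alpha=\gamma=\rho=1$, $x(0)=0$, and
$$h=(10+q_1,\ 10-q_1,\ 10+q_2,\ 10-q_2),\qquad \tau_0=q^\circ-q-2\hat\omega,\qquad q^\circ=(-10,8).$$
Condition (2) reads $q+2\omega+\dot\omega\in[-9,9]^2$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,7]$ and equals $1$ on $[7.5,\infty)$. The plants have $G=0$, the inertia
$$M_\kappa(q)=\exp\big(\kappa\chi(q_2)\Sigma\big),\qquad \Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad 0\le\kappa\le1,$$
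and the corresponding Christoffel matrix $C_\kappa$. A *run* is a choice of $\kappa$ and of $1$-Lipschitz signals with $|\tau_d|,|\xi|\le1$ and $|\eta|\le\delta$.

A controller is any deterministic causal map from $(\hat q,\hat\omega)$ to $\tau$. It may depend on $\delta$, $p$ and the entire description above. It is *admissible* if every run has a unique solution on $[0,\infty)$ and this solution stays in the CBF safe set (18). Define
$$\mathcal E_p(\delta)=\inf_{\text{admissible controllers}}\ \sup_{\text{runs}}\ \operatorname*{ess\,sup}_{t\ge1}|\tau(t)-\tau_p^*(t)|.$$
Errors on $[0,1]$ are not counted, so the controller may use that interval for experiments. Let $\mathcal E_p^M(\delta)$ be the same quantity for controllers that are told $\kappa$.

**Theorem 4.** For fixed $p$ and $\delta\to0$,
$$\mathcal E_p^M(\delta)=\Theta(\delta^{1/3}),\qquad
\mathcal E_p(\delta)=\begin{cases}\Theta(\delta^{1/3}),&p=1,\\ \Theta(\delta^{1/6}),&p\ne1.\end{cases}$$

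*Proof.* The upper bounds follow from Corollary 1 with $\epsilon=\delta^{1/3}$, since its constants are uniform in $\kappa$.

For the lower bounds, put $\theta=\delta^{1/3}$ and fix an admissible controller. Let $q,\tau$ belong to the *base run*, in which $\kappa=0$ and $\tau_d=\xi=\eta=0$. In this run,
$$\ddot q=\tau,\qquad \tau^*:=\tau_p^*=q^\circ+e_1-q-2\dot q.$$
We construct second runs with trajectory $q'=q+\zeta$ and errors $\eta'=-\zeta$, $\xi'=\dot\zeta$. They produce the measurements of the base run, and therefore the same torque.

*Step 1: the bound $\delta^{1/3}$.* Take $\kappa=0$ and
$$\zeta=\tfrac12\delta\,\big(1-\cos(t/\theta)\big)e_1,\qquad \tau_d'=\ddot\zeta.$$
For small $\delta$ these signals define a run. Only the first constraint is active, and the ideal torque is $\tau^*-(\zeta+2\dot\zeta+\ddot\zeta)$. The difference between the two ideal torques is continuous and has norm $\theta/2$ at every multiple of $2\pi\theta$. One of the two runs thus has error at least $\theta/4$. Both have the same inertia, so $\mathcal E_p\ge\mathcal E_p^M\ge\theta/4$.

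*Step 2: hiding a change of inertia.* Let $p\ne1$ and $\kappa=\sqrt\theta$. Suppose that the error is at most $c_*\kappa$ in every run, where $c_*\in(0,1]$ is a small constant to be chosen. The constants below are independent of $c_*$, $\delta$ and the controller.

For almost every $t\ge1$, the base run satisfies
$$\ddot q=\tau^*+r,\qquad |r|\le c_*\kappa.\tag{19}$$
Since the state stays in $K$, the signal $\tau^*$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $[1,\infty)$. Also $q_2+\dot q_2\le10$, so $q_2\le10(1-e^{-1})<7$ on $[0,1]$. The initial experiments therefore take place where $M_\kappa=I$ and $C_\kappa=0$.

Set $\zeta=\dot\zeta=u=0$ on $[0,1]$, and for $t\ge1$ solve
$$\ddot\zeta=u+\big(M_\kappa(q+\zeta)^{-1}-I\big)r,\qquad \dot u=-\frac{3u}{\theta}-\frac{3\dot\zeta}{\theta^2}-\frac{\zeta}{\theta^3}.\tag{20}$$
In the variables $(\zeta/\theta^2,\dot\zeta/\theta,u)$ and the time $t/\theta$, this is a fixed linear system with all eigenvalues equal to $-1$. Its input $(M_\kappa^{-1}-I)r$ has norm at most $\Lambda c_*\kappa^2=\Lambda c_*\theta$. The solution is therefore global, and
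$$|\zeta|\le\Lambda c_*\theta^3,\qquad |\dot\zeta|\le\Lambda c_*\theta^2,\qquad |\ddot\zeta|+|u|\le\Lambda c_*\theta,\qquad |\dot u|\le\Lambda c_*.\tag{21}$$

By (19) and (20), $q'=q+\zeta$ solves (1) with inertia $M_\kappa$, torque $\tau$ and disturbance
$$\tau_d'=\big(M_\kappa(q')-I\big)\tau^*+M_\kappa(q')u+C_\kappa(q',\dot q')\dot q'.\tag{22}$$
The possibly discontinuous signal $r$ has cancelled from this expression. The disturbance (22) is continuous and vanishes on $[0,1]$. The matrix $M_\kappa-I$ and its first two derivatives in $q$ are $O(\kappa)$, and $\dot q',\ddot q'$ are bounded on $[1,\infty)$. Hence $\tau_d'=O(\kappa)$, with Lipschitz constant at most $\Lambda(\kappa+c_*)$. In view of (21), the signals $\tau_d',\xi',\eta'$ define a run when $c_*$ and $\delta$ are small.

*Step 3: the ideal torques differ.* By (19), $\ddot q_2+2\dot q_2+q_2=8+r_2$, so $\limsup_{t\to\infty}|q_2-8|\le c_*\kappa$. Thus $M_\kappa(q')=\exp(\kappa\Sigma)$ for all large $t$.

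In the base run, the data of (5) are $B=A$ and $b=(-1,19,17,1)$, with KKT vector $(1,-18,-17,-1)$. By (21) and (22), the data in the second run differ from these by $O(\kappa)$. Lemma 1(ii) shows that only the first constraint is active there, with multiplier $1+O(\kappa)$. For large $t$, the second ideal torque is consequently
$$q^\circ-q'-2\dot q+(1+O(\kappa))\exp\big((p-1)\kappa\Sigma\big)e_1.$$
Its second component differs from that of $\tau^*$ by $(p-1)\kappa+O(\kappa^2)$.

The applied torques coincide, so this difference is at most $2c_*\kappa$ in absolute value. Choosing also $c_*\le|p-1|/4$ gives a contradiction for small $\delta$. Hence $\mathcal E_p(\delta)\ge c_*\delta^{1/6}$. ∎

**Remark 3.** Step 1 is the classical obstruction to differentiating a noisy signal [18]. Steps 2 and 3 quantify the conflict between probing and control known from dual control [19]. A test torque of size $E$ counts as an error of size $E$, and it resolves the inertia only to order $\delta^{1/3}/E$. The two effects balance at $E=\delta^{1/6}$. For $p=1$, the correction directions do not depend on $M$, and the conflict disappears.

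**Remark 4.** Boundedness of $\tau_d$ is enough for safety but not for uniform accuracy. Step 1 with $\theta=\sqrt\delta$ produces a disturbance bounded by $1/2$ and forces an error of at least $1/4$, for every small $\delta>0$.

## VI. Conclusion

A barrier guard was shown to keep an EL system safe, given exact positions, without any known bound on the model, the disturbance or the velocity error. For Lipschitz signals and CBF initial conditions, two inner filters reproduce the fully informed CBF-QP on compact sets of regular states. On a two-joint class, an unknown inertia costs only a constant factor when the QP uses the weight $M^{-1}$, and it halves the noise exponent for every other power of $M$. Prescribed actuator limits and accuracy at nonregular states are not covered and remain for future work.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

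[2] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, 2009.

[3] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," arXiv:2109.09047.

[4] Y. Wang and X. Xu, "Safe control of Euler-Lagrange systems with limited model information," arXiv:2309.04839.

[5] Y. Wang and X. Xu, "Proxy control barrier functions: Integrating barrier-based and Lyapunov-based safety-critical control design," arXiv:2501.03552.

[6] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790.

[7] C. K. Paul and P. Jagtap, "Velocity-free funnel control of Euler-Lagrange systems: An artificial-delay approach," arXiv:2611.16707.

[8] E. Dall'Anese, "Local safety filters for networked systems via two-time-scale design," arXiv:2603.03632.

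[9] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Safe control of feedback-interconnected systems via singular perturbations," arXiv:2604.02132.

[10] J. Autenrieb and H.-S. Shin, "Sensor-based safety-critical control using an incremental control barrier function formulation via reduced-order approximate models," arXiv:2410.08096.

[11] J. J. Moreau, "Quadratic programming in mechanics: Dynamics of one-sided constraints," *SIAM J. Control*, 1966.

[12] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robot. Autom.*, 1992.

[13] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," *Proc. American Control Conf.*, 2016.

[14] S. M. Robinson, "Strongly regular generalized equations," *Math. Oper. Res.*, 1980.

[15] R. Kikuuwe, S. Yasukouchi, H. Fujimoto, and M. Yamamoto, "Proxy-based sliding mode control: A safer extension of PID position control," *IEEE Trans. Robot.*, 2010.

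[16] L. B. Freidovich and H. K. Khalil, "Performance recovery of feedback-linearization-based designs," *IEEE Trans. Autom. Control*, 2008.

[17] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, 2019.

[18] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, 2003.

[19] A. A. Feldbaum, "Dual control theory. I," *Autom. Remote Control*, 1960.
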